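\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\M}{\mathcal{M}}
\newcommand{\ii}{\mathrm{i}}

\begin{document}

\title{The Exact Kolmogorov Distance from Normality\\ Allowed by Matching Moments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $D_n$ be the largest Kolmogorov distance between the standard normal law and a law with the same first $2n$ moments. Portnoy (2014) found the largest difference of the two c.d.f.'s at the origin. We determine $D_n$ for every $n\ge1$, in terms of the unique root of an explicit equation. The worst point is never the origin. For either parity of $n$ there are exactly two extremal laws, which are mirror images and have $n+1$ atoms each. With $2n+1$ moments the supremum is the same but is not attained. We prove that $D_n<\sqrt{\pi/(8n)}$, with the best possible constant, and find the second-order asymptotics. The key fact is that the sharp upper bound for a moment-matching c.d.f.\ is a concave function of the normal c.d.f.
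\end{abstract}

\bigskip

Lindsay and Basak (2000) discuss the bound $|F(x)-\Phi(x)|\le\lambda(x)$, valid for a c.d.f.\ $F$ that shares its first $2n$ moments with the standard normal c.d.f.\ $\Phi$. Here $\lambda$ is the Christoffel function \eqref{lam}, whose maximum is $\lambda(0)\sim\sqrt{\pi/(2n)}$. Uniform bounds of this order go back to Chebyshev and Sonin. Portnoy (2014, 2015) showed that the sharp bound at $x=0$ is $\lambda(0)/2$, and that it is attained for even $n$ but not for odd $n$. We solve the problem in which $x$ is also free, that of finding
\[
D_n=\sup_F\,\sup_x|F(x)-\Phi(x)| .
\]
The answer is in Theorems \ref{main} and \ref{size}, and Corollary \ref{int} gives closed forms for the analogous problem over intervals.

To our knowledge $D_n$ was known only for $n=1$. Chebotarev, Kondrik and Mikhaylov (2007), refining Lemma 12.3 of Bhattacharya and Ranga Rao (1976), found $D_1=0.5409\ldots$, and their calculation contains the case $n=1$ of Theorem \ref{concave}. The sharp bound at a fixed $x$ (Lemma \ref{cms}) is the classical one of Chebyshev, Markov and Stieltjes. Gilboa and Peled (2014) estimated its first derivative for weights on a compact interval. To control its second derivative we read the reciprocal of a real-rooted polynomial as a moment generating function, a device from Schoenberg's theory of P\'olya frequency functions (see Hirschman and Widder, 1955).

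\bigskip

Let $Z$ be standard normal with density $\varphi$, and let $\M_m$ be the set of laws whose first $m$ moments are those of $Z$. We identify a law with its c.d.f. Let $H_k$ be the monic Hermite polynomials orthogonal under $\varphi$, so that $H_{k+1}'=(k+1)H_k$ and $H_k'=xH_k-H_{k+1}$. Fix $n\ge1$, put $N=n+1$ and $d=2\lfloor n/2\rfloor$, and define
\begin{equation}\label{lam}
\lambda(x)=\Big(\sum_{k=0}^n\frac{H_k(x)^2}{k!}\Big)^{-1},
\qquad\text{so that}\qquad \lambda(0)=\frac{d!!}{(d+1)!!}.
\end{equation}
Let $\eta$ be the largest zero of $H_n$. We use three more functions of $x$:
\begin{equation}\label{sq}
s=\frac{H_N}{H_n},\qquad
q=s'=N-xs+s^2=\frac{n!}{\lambda H_n^2},\qquad
\sigma=\frac sq=\frac{\lambda H_nH_N}{n!}.
\end{equation}
The last expression for $q$ is the Christoffel--Darboux formula, and it shows that $q>1$. The function $\sigma$ is smooth on the whole line. Differentiating \eqref{sq} gives
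\begin{equation}\label{logder}
\frac{q'}q=2s-x-\sigma,\qquad \frac{\lambda'}\lambda=\sigma-x,\qquad
\Big(\frac\lambda\varphi\Big)'=\sigma\,\frac\lambda\varphi .
\end{equation}
Since $\sigma'=1-\sigma q'/q$, it follows that, off the zeros of $H_n$,
\begin{equation}\label{lamconc}
\Big(\frac{\lambda'}{\varphi}\Big)'=-\frac\lambda\varphi\,\sigma^2(2q-2)\le0 .
\end{equation}

To each $x$ we attach a set of \emph{nodes} $x_1<x_2<\cdots$ containing $x$, and we write $x=x_j$. If $H_n(x)\ne0$, the nodes are the zeros of
\[
\omega(z)=H_N(z)-s(x)H_n(z).
\]
There is one in each of the $N$ intervals into which the zeros of $H_n$ cut the line. If $H_n(x)=0$, the nodes are the zeros of $H_n$. Let $\nu_x$ put mass $\lambda(x_i)$ at each node. By the classical theory of Gaussian quadrature (see Simon, 2008, Section 6), $\nu_x\in\M_{2n}$ in the first case and $\nu_x\in\M_{2n-1}$ in the second. Put
\begin{equation}\label{Udef}
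U(x)=\sum_{i\le j}\lambda(x_i),\qquad W(x)=U(x)-\Phi(x).
\end{equation}
As $x$ approaches a zero of $H_n$, one node escapes to infinity and the others converge to the zeros of $H_n$. When the approach is from the left, the escaping node is $x_N$. Its mass tends to zero in either case, so $U$ is continuous. Also $U(-\infty)=0$, and $U=1$ on $[\eta,\infty)$.

The first lemma is classical. We include a proof because the cases of equality matter below.

\begin{lemma}\label{cms}
Every $\nu_x$ is a limit in total variation of members of $\M_{2n+1}$, and
\[
\sup_{F\in\M_{2n}}F(x)=\sup_{F\in\M_{2n+1}}F(x)=U(x).
\]
If $x<\eta$ and $H_n(x)\neq0$, then $\nu_x$ is the only $F\in\M_{2n}$ with $F(x)=U(x)$, and its moment of order $2n+1$ is $n!\,s(x)$.
\end{lemma}

\begin{proof}
Let $x<\eta$ and $H_n(x)\ne0$, so that $j<N$. Take the polynomial $Q$ of degree at most $2n$ with $Q(x_i)=1$ for $i\le j$, $Q(x_i)=0$ for $i>j$, and $Q'(x_i)=0$ for $i\ne j$. By Rolle's theorem, $Q'$ also vanishes in each gap between nodes other than $(x_j,x_{j+1})$. This accounts for $2n-1$ zeros, so they are simple and there are no others. As $Q$ decreases on $[x_j,x_{j+1}]$, the nodes other than $x$ are exactly its local minima. Hence $Q\ge1_{(-\infty,x]}$, with equality only at the nodes. For $F\in\M_{2n}$ we get
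\[
F(x)\le\int Q\,dF=\int Q\,d\nu_x=U(x).
\]
Equality confines $F$ to the nodes, and the moments then force $F=\nu_x$. The inequality $F\le U$ is trivial on $[\eta,\infty)$ and extends to the zeros of $H_n$ by right continuity. The monic polynomial $\omega H_n$ of degree $2n+1$ has mean $0$ under $\nu_x$ and $-n!\,s(x)$ under $\Phi$, which gives the stated moment.

For the approximation, let $\nu\in\M_{r-1}$ have finite moments of all orders. Suppose that $\rho=EZ^r-\int z^r\,d\nu$ is nonzero, and positive if $r$ is even. Add mass $\rho R^{-r}>0$ at a distant point $R$, multiply by $1-\varepsilon$, and add $\varepsilon$ times the normal law. The $r$th moment is now correct, and those of orders $0,\dots,r-1$ are in error by $O(1/|R|)$. These errors can be removed, without changing the $r$th moment, by adding on $[-1,1]$ a polynomial density of degree at most $r$ and size $O(1/|R|)$. For large $|R|$ the result is a positive measure. Thus $\nu$ is a total variation limit of members of $\M_r$ with finite moments of all orders. Apply this to $\nu_x$ with $r=2n+1$. If $H_n(x)=0$, apply it first with $r=2n$, where $\rho=EH_n(Z)^2>0$.
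\end{proof}

\bigskip

The derivatives of $U$ have a probabilistic form. Let $\Gamma_i$, $T$, $T'$ be independent, where $T$ and $T'$ are standard exponential and each $\Gamma_i$ is a sum of two independent standard exponentials. Define
\[
Y=\sum_{i\ne j}\frac{\Gamma_i}{x_i-x},\qquad
p_1=P(Y+\sigma T>0),\qquad p_2=P(Y+\sigma T+\sigma T'>0).
\]
Here and below, $s$, $q$, $\sigma$ and $\lambda$ are evaluated at $x$ unless another argument is shown.

\begin{theorem}\label{deriv}
The function $U$ is continuously differentiable on the line, and
\begin{equation}\label{U1}
U'(x)=\sum_{i\le j}\frac{\lambda'(x_i)}{1-\sigma\cdot(x_i-x)}=\lambda\,EY^+ .
\end{equation}
If $H_n(x)\neq0$, then $EY=\sigma-x$ and
\begin{equation}\label{U2}
\Big(\frac{U'}\varphi\Big)'=\kappa\,\Big(\frac{\lambda'}\varphi\Big)',
\qquad\text{where}\quad \kappa=p_1+\frac{p_1-p_2}{2q-2}.
\end{equation}
\end{theorem}

\begin{proof}
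Assume $H_n(x)\ne0$ and write $\zeta=z-x$. The recurrences for $H_k$, together with \eqref{sq} and $s(x_i)=s$, give
\begin{equation}\label{ladder}
\omega'(z)-s\,\omega(z)=q\,(1-\sigma\zeta)H_n(z),\qquad
q(x_i)=q\,\{1-\sigma\cdot(x_i-x)\}.
\end{equation}
Differentiating $s(x_i)=s(x)$ gives $dx_i/dx=q/q(x_i)$, and so the first equality in \eqref{U1}.

Since $\omega(z)=H_n(z)\{s(z)-s\}$, formula \eqref{sq} shows that
\[
\frac{n!}{\omega'(x_i)^2}=\frac{\lambda(x_i)}{q(x_i)},\qquad
\frac{\omega''(x_i)}{\omega'(x_i)}=-\frac{\lambda'(x_i)}{\lambda(x_i)} .
\]
In particular $EY=-\omega''(x)/\omega'(x)=\sigma-x$. Moreover the residue of $n!/\omega^2$ at $x_i$ is $\lambda'(x_i)/q(x_i)$. Let $L$ be an upward vertical line just to the right of $x$, so close that it separates $x$ from any larger node and $|\sigma|\operatorname{Re}\zeta<1$ on $L$. Closing the contour to the left gives
\begin{equation}\label{contour}
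U'(x)=\frac1{2\pi\ii}\int_L\frac{n!\,q}{\omega(z)^2}\,dz .
\end{equation}
On $L$, factoring $\omega$ gives
\begin{equation}\label{mgf}
\frac{n!\,q}{\omega(z)^2}=\frac{\lambda}{\zeta^2}\prod_{i\ne j}\Big(1-\frac\zeta{x_i-x}\Big)^{-2}
=\frac\lambda{\zeta^2}\,Ee^{\zeta Y}.
\end{equation}
As $(2\pi\ii)^{-1}\int_L\zeta^{-2}e^{\zeta y}\,dz=y^+$, Fubini's theorem gives $U'=\lambda EY^+$. At a zero of $H_n$ the contribution of the escaping node to $Y$ tends to zero in mean, so $\lambda EY^+$ is continuous there. Hence $U$ is continuously differentiable, and \eqref{U1} extends to these points by taking limits from the left.

Now differentiate \eqref{contour} in $x$ with $L$ fixed. Put $G=1/(1-\sigma\zeta)$. By \eqref{ladder},
\[
\partial_x\,\omega^{-2}=2qH_n(z)\,\omega^{-3}=-G\,\partial_z\omega^{-2}-2sG\,\omega^{-2}.
\]
Integrating by parts, with $\partial_zG=\sigma G^2$, and using \eqref{logder} for $q'/q$, we obtain
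\[
U''+xU'=\frac1{2\pi\ii}\int_L\big\{\sigma(G^2-1)-2s(G-1)\big\}\frac{n!\,q}{\omega(z)^2}\,dz .
\]
Because $G-1=\sigma\zeta G$ and $s=\sigma q$, the expression in braces equals $\sigma^2\zeta\{G^2-(2q-1)G\}$. Also $G=Ee^{\zeta\sigma T}$. So \eqref{mgf} and Laplace inversion give
\[
U''+xU'=\lambda\sigma^2\{p_2-(2q-1)p_1\}.
\]
(The inversion integrals converge absolutely if $\sigma\neq0$, and both sides vanish if $\sigma=0$.) Divide by $\varphi$ and compare with \eqref{lamconc}.
\end{proof}

\bigskip

By \eqref{lamconc} and \eqref{U2}, the concavity of $U$ as a function of $\Phi$ depends only on the sign of $\kappa$.

\begin{theorem}\label{concave}
For every $n\ge1$, the ratio $U'/\varphi$ is strictly decreasing on $(-\infty,\eta]$ and zero on $[\eta,\infty)$. In particular, $U\circ\Phi^{-1}$ is concave on $(0,1)$.
\end{theorem}

\begin{proof}
We show that
\begin{equation}\label{kappa}
\kappa\ge p_1\quad\text{if }\sigma<0,\qquad\qquad \kappa\ge P(Y>0)\quad\text{if }\sigma>0 .
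\end{equation}
This suffices. Indeed, for $x<\eta$ there is a node to the right of $x$, so both lower bounds are positive. Then $(U'/\varphi)'<0$ on $(-\infty,\eta)$, apart from the finitely many zeros of $\sigma$.

If $\sigma<0$, then $p_2\le p_1$ and \eqref{kappa} follows. Let $\sigma>0$. For $y\le0$,
\[
P(y+\sigma T>0)=e^{y/\sigma},\qquad P(y+\sigma T+\sigma T'>0)=(1-y/\sigma)e^{y/\sigma}.
\]
Hence
\begin{equation}\label{excess}
(2q-2)\{\kappa-P(Y>0)\}=E\big[(2q-2+Y/\sigma)\,e^{Y/\sigma};\,Y\le0\big].
\end{equation}
This is zero if $j=1$. Otherwise write $Y=A-B$, where $B=\sum_{i<j}\Gamma_i/(x-x_i)$ and $A\ge0$ is independent of $B$. Put $z_0=x+1/\sigma$. Weighting the law of $B$ by $e^{-B/\sigma}$ and normalizing gives the law of
\[
\tilde B=\sum_{i<j}\frac{\Gamma_i}{z_0-x_i}.
\]
So, given $A=a$, the expectation in \eqref{excess} is a positive multiple of
\begin{equation}\label{resid}
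\sigma(2q-2)-E[\tilde B-a\mid\tilde B\ge a].
\end{equation}

View $\tilde B$ as the time needed to complete a succession of independent exponential stages. By lack of memory, the expected time still needed at time $a$ is the sum of the means of the unfinished stages. Thus $E[\tilde B-a\mid\tilde B\ge a]\le E\tilde B$. The second identity in \eqref{ladder} shows that every node is less than $z_0$, and the first shows that
\[
\sum_{i=1}^N\frac1{z_0-x_i}=\frac{\omega'(z_0)}{\omega(z_0)}=s .
\]
The term $i=j$ equals $\sigma$. Therefore $E\tilde B\le2(s-\sigma)=\sigma(2q-2)$, and \eqref{resid} is nonnegative.
\end{proof}

\bigskip

To locate the maximum of $W$, we examine two points at which the nodes are symmetric. Let $\ell$ be the even member of $\{n,n+1\}$, and let $\xi$ be the smallest positive zero of $H_\ell$. Put
\begin{equation}\label{hdef}
h(y)=\frac{H_{d+1}(\ii y)}{\ii y\,H_{d+1}'(0)}
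=\sum_{k=0}^{d/2}\frac{d(d-2)\cdots(d-2k+2)}{(2k+1)!}\,y^{2k}
\end{equation}
and
\begin{equation}\label{beta}
\beta=\frac1\pi\int_0^\infty\frac{1-e^{-y^2/2}}{y^2h(y)^2}\,dy .
\end{equation}

\begin{lemma}\label{ends}
We have
\[
W(0)=\tfrac12\lambda(0),\quad W'(0)=-\beta\lambda(0)<0,\quad
W(-\xi)=\Phi(\xi)-\tfrac12,\quad W'(-\xi)>0 .
\]
\end{lemma}

\begin{proof}
The nodes for $x=0$ are the zeros of $H_{d+1}$, and those for $x=-\xi$ are the zeros of $H_\ell$. The two values of $W$ follow by symmetry.

At $x=0$ the variable $Y$ is symmetric, with characteristic function $h^{-2}$. By \eqref{U1} and the usual Fourier formula for $E|Y|$,
\[
\frac{U'(0)}{\lambda(0)}=\frac1\pi\int_0^\infty\frac{1-h(y)^{-2}}{y^2}\,dy .
\]
The functions $u(y)=yh(y)$ and $v(y)=\int_y^\infty(t-y)^{d+1}\varphi(t)\,dt$ both solve $f''+yf'=(d+1)f$. Their Wronskian $u'v-uv'$ is therefore $v(0)e^{-y^2/2}$, so
\[
\int_\varepsilon^\infty\frac{e^{-y^2/2}}{u(y)^2}\,dy=\frac{v(\varepsilon)}{v(0)u(\varepsilon)}
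=\frac1\varepsilon+\frac{v'(0)}{v(0)}+O(\varepsilon).
\]
Here $-v'(0)/v(0)=(d+1)E|Z|^d/E|Z|^{d+1}=\pi\varphi(0)/\lambda(0)$. Thus
\[
\frac{\varphi(0)}{\lambda(0)}=\frac1\pi\int_0^\infty\frac{1-e^{-y^2/2}h(y)^{-2}}{y^2}\,dy ,
\]
and subtraction gives $W'(0)$.

At $x=-\xi$ the function $\sigma$ vanishes at every node. By \eqref{logder} and \eqref{U1},
\[
U'(-\xi)=-\sum_{x_i<0}x_i\lambda(x_i)=\tfrac12E|X|,
\]
where $X$ has the law $\nu_{-\xi}\in\M_{2\ell-1}$. Let $Q$, of degree at most $\ell-1$, agree with $\sqrt t$ in value and slope at the $\ell/2$ squared nodes. The $\ell$th derivative of $\sqrt t$ is negative, so the remainder formula gives $Q(t)>\sqrt t$ at all other $t>0$. Hence $E|X|=EQ(X^2)=EQ(Z^2)>E|Z|=2\varphi(0)$, and $U'(-\xi)>\varphi(\xi)$.
\end{proof}

\bigskip

We can now solve the extremal problem.

\begin{theorem}\label{main}
Let $n\ge1$. The equation
\begin{equation}\label{root}
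\sum_{x_i\le x}\frac{\lambda'(x_i)}{1-\sigma(x)(x_i-x)}=\varphi(x)
\end{equation}
has exactly one real root $x^*$, and $-\xi<x^*<0$. Moreover:
\begin{enumerate}
\item[(a)] $D_n=U(x^*)-\Phi(x^*)>\lambda(0)/2$.
\item[(b)] Exactly two laws in $\M_{2n}$ are at Kolmogorov distance $D_n$ from $\Phi$, namely $\nu_{x^*}$ and its mirror image. Each has $n+1$ atoms.
\item[(c)] Over $\M_{2n+1}$ the supremum of the distance is also $D_n$, but it is not attained.
\item[(d)] $D_{n+1}<D_n$.
\end{enumerate}
\end{theorem}

\begin{proof}
Equation \eqref{root} says that $U'/\varphi=1$. It has a root in $(-\xi,0)$ by Lemma \ref{ends}. By Theorem \ref{concave} there is no other, and $W$ increases strictly to the left of $x^*$ and decreases strictly to the right.

Let $\check F$ be the mirror image of $F$. Each class $\M_m$ is closed under reflection, and
\[
\sup|F-\Phi|=\max\{\sup(F-\Phi),\ \sup(\check F-\Phi)\}.
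\]
By Lemma \ref{cms}, the supremum of this quantity over either $\M_{2n}$ or $\M_{2n+1}$ is $W(x^*)$, which exceeds $W(0)$. This proves (a) and the first part of (c).

Suppose $F\in\M_{2n}$ and $\sup(F-\Phi)=D_n$. The function $F-\Phi$ is upper semicontinuous and vanishes at infinity, so it attains this supremum. Since $F-\Phi\le W$, it does so at $x^*$. By interlacing, neither $H_n$ nor $H_N$ vanishes in $(-\xi,0)$, and $x^*<0\le\eta$. Lemma \ref{cms} now shows that $F=\nu_{x^*}$, and that its moment of order $2n+1$ is $n!\,s(x^*)\ne0$. So $\nu_{x^*}$ differs from its mirror image, and neither law is in $\M_{2n+1}$. This proves (b) and (c). Lastly, $D_{n+1}$ is attained in $\M_{2n+2}\subset\M_{2n+1}$, so (c) implies (d).
\end{proof}

Thus the dependence on parity found at the origin, where the bound for odd $n$ is unattained and equal to the bound for $n-1$, does not occur for the Kolmogorov distance. As an example, with four moments ($n=2$) and $-1<x<0$,
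\[
U(x)=1-\frac2{3+x_3^4},\qquad x_3=\frac{x+\sqrt{3-3x^2+x^4}}{1-x^2}.
\]
Numerically $x^*\approx-0.635$ and $D_2\approx0.384$, while the bound at the origin is $1/3$.

Concavity also settles the problem for intervals, and there the answers are in closed form.

\begin{corollary}\label{int}
Let $n\geq1$ and $m\in\{2n,2n+1\}$. As the law of $X$ ranges over $\M_m$ and $J$ ranges over all intervals,
\begin{align*}
\sup\,\{P(X\in J)-P(Z\in J)\}&=\frac{d!!}{(d+1)!!},\\
\sup\,\{P(Z\in J)-P(X\in J)\}&=P(|Z|<\xi).
\end{align*}
\end{corollary}

\begin{proof}
The function $g=W\circ\Phi^{-1}$, with $g(0)=g(1)=0$, is concave on $[0,1]$. It increases on $[0,\Phi(-\xi)]$ and decreases on $[1/2,1]$. Let $J$ have endpoints $a\le b$, possibly infinite, and put $\gamma=P(Z\in J)$. Lemma \ref{cms}, applied to $X$ and $-X$, gives
\[
P(X\in J)-\gamma\le W(b)+W(-a)\le2g\Big(\frac{1+\gamma}2\Big)\le2W(0)=\lambda(0).
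\]
The bound for $\gamma-P(X\in J)$ is trivial if $\gamma\le P(|Z|<\xi)$. Otherwise
\[
\gamma-P(X\in J)\le W(a)+W(-b)\le2g\Big(\frac{1-\gamma}2\Big)\le2W(-\xi)=P(|Z|<\xi).
\]
For sharpness, take $J=\{0\}$ and approximate $\nu_0$, or take $J=(-\xi,\xi)$ and approximate $\nu_{-\xi}$, as in Lemma \ref{cms}.
\end{proof}

\bigskip

The size of $D_n$ depends on $\kappa$ in the interval $(-\xi,0)$. On this interval $s$ increases from $0$ to $\infty$ if $n$ is odd, and from $-\infty$ to $0$ if $n$ is even. So $\sigma>0$ in the first case and $\sigma<0$ in the second.

\begin{lemma}\label{central}
On $(-\xi,0)$ we have $\kappa\ge1/2$ if $n$ is odd and $\kappa\ge1/4$ if $n$ is even. As $n\to\infty$, $\xi\sim\pi/(2\sqrt n)$ and, uniformly on $(-\xi,0)$,
\[
\sigma=(-1)^n\,\frac{\sin(2\sqrt n\,x)}{2\sqrt n}+O(n^{-3/2}),\qquad \kappa=\frac12+O(n^{-1}).
\]
\end{lemma}

\begin{proof}
There are $d/2$ nodes to the left of $x$ and at least $d/2$ to the right. For $1\le k\le d/2$ put $\delta_k=x_{j+k}+x_{j-k}-2x$. By \eqref{ladder},
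\[
\frac{dx_i}{dx}=\frac1{1-\sigma\cdot(x_i-x)}\ge1+\sigma\cdot(x_i-x),
\]
so $\delta_k'\ge\sigma\delta_k$. By \eqref{logder}, $\delta_k\varphi/\lambda$ is then nondecreasing. It tends to $0$ as $x\uparrow0$ by symmetry, so $\delta_k\le0$. In other words,
\[
a_k:=\frac1{x_{j+k}-x}\ \ge\ b_k:=\frac1{x-x_{j-k}} .
\]
Therefore
\[
Y=Y_0+\Delta,\qquad Y_0=\sum_{k=1}^{d/2}b_k(\Gamma_{j+k}-\Gamma_{j-k}),
\]
where $\Delta\ge0$ involves only the $\Gamma_i$ with $i>j$. As $Y_0$ is symmetric and $Y$ has a density, $P(Y>0)\ge1/2$. For odd $n$, \eqref{kappa} now gives $\kappa\ge1/2$.

Let $n$ be even. Since $q(x_{j-1})>0$, \eqref{ladder} gives $|\sigma|<b_1\le a_1$. Let $T_1$ be one of the two exponential summands of $\Gamma_{j+1}$. The event $a_1T_1>|\sigma|T$ has probability at least $1/2$. Given this event, $Y+\sigma T$ has the unconditional law of $Y$, by lack of memory. Hence $\kappa\ge p_1\ge1/4$.

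For the asymptotics we use a Pr\"ufer angle. Let $\theta(x)$ be a continuous argument of $\sqrt N H_n(x)+\ii H_N(x)$, so that $s=\sqrt N\tan\theta$ and $\theta(0)\equiv n\pi/2$ modulo $\pi$. By \eqref{sq},
\[
\theta'=\sqrt N-\frac x2\sin2\theta,\qquad \sigma=\frac{\sin2\theta}{2\theta'} .
\]
For $|x|\le6/\sqrt n$ this gives $\theta'=\sqrt n+O(n^{-1/2})$ and $\theta=\theta(0)+\sqrt n\,x+O(1/n)$. The angle changes by $\pi/2$ between $-\xi$ and $0$, and by $\pi$ between consecutive nodes. The claims about $\xi$ and $\sigma$ follow, and so does $1/b_1=O(n^{-1/2})$.

Given all the variables except $\Gamma_{j-1}$, the density of $Y_0$ is at most $1/b_1$. Since $E\Delta=EY=\sigma-x$, both $|p_1-\frac12|$ and $|p_2-\frac12|$ are at most $(E\Delta+2|\sigma|)/b_1=O(1/n)$. Finally $q=\sqrt N\,\theta'\sec^2\theta\ge2$ for large $n$, so $\kappa=\frac12+O(1/n)$.
\end{proof}

\bigskip

The last theorem shows that the uniform bound $\lambda(0)$ is asymptotically too large by a factor of two. It also measures how far the bound at the origin falls short of $D_n$.

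\begin{theorem}\label{size}
For every $n\ge1$,
\begin{equation}\label{twosided}
\sqrt{\frac\pi{8(n+2)}}<D_n<\sqrt{\frac\pi{8n}} .
\end{equation}
Let $w^*$ be the unique root of $w-(-1)^n\sin w=\pi/3$, and put
\[
c=\frac{\pi w^*}{12}-\frac{(w^*)^2}8+(-1)^n\,\frac{1-\cos w^*}4 .
\]
Then, as $n\to\infty$,
\begin{equation}\label{asym}
x^*=-\frac{w^*}{2\sqrt n}+O(n^{-3/2}),\qquad
D_n=\frac{\lambda(0)}2\Big(1+\frac cn+O(n^{-2})\Big).
\end{equation}
Numerically, $(w^*,c)\approx(1.969,\,0.378)$ for even $n$ and $(0.536,\,0.069)$ for odd $n$.
\end{theorem}

\begin{proof}
Taking ratios of consecutive terms shows that $(2d+3)\lambda(0)^2$ increases with the even integer $d$, and that $(2d+4)\lambda(0)^2$ decreases. Both tend to $\pi$ by Wallis's formula, so
\begin{equation}\label{wallis}
\frac\pi{2d+4}<\lambda(0)^2<\frac\pi{2d+3}.
\end{equation}
With Theorem \ref{main}(a), this gives the lower bound in \eqref{twosided}.

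Let $-\xi<x<0$. Integrate \eqref{U2} from $x$ to $0$, using \eqref{lamconc}, $\lambda'(0)=0$ and Lemma \ref{ends}. The result is
\begin{equation}\label{Wprime}
W'(x)=\bar\kappa(x)\,\lambda'(x)-\beta\lambda(0)e^{-x^2/2},
\end{equation}
where $\bar\kappa(x)$ is a weighted average of $\kappa$ over $(x,0)$, and $\lambda'(x)\ge0$.

Next we bound $\beta$ for $d\ge2$. Put $a=\sqrt{d/6}$. Inserting $h(y)\ge1+a^2y^2$ and $1-e^{-t}\le t/(1+t/2)$ in \eqref{beta} gives
\[
\beta\le\frac1{2\pi}\int_0^\infty\frac{dy}{(1+y^2/4)(1+a^2y^2)^2}
=\frac18\Big(a+\frac1{4(a+1)}\Big)^{-1}.
\]
Since $a>1/2$, the square of the last bracket exceeds $a^2+1/6$. Hence
\begin{equation}\label{betabound}
\beta^2\le\frac3{32(d+1)}.
\end{equation}

Let $n\ge3$ be odd. Then $\sigma>0$ on $(-\xi,0)$, so $\lambda(x)\le\lambda(0)e^{-x^2/2}$ there by \eqref{logder}. Integrating \eqref{Wprime} with $\bar\kappa\ge1/2$ gives
\begin{align*}
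D_n-\frac{\lambda(0)}2
&\le\beta\lambda(0)\int_0^{|x^*|}e^{-t^2/2}\,dt-\frac{\lambda(0)-\lambda(x^*)}2\\
&\le\lambda(0)\int_0^{|x^*|}\Big(\beta-\frac t2\Big)e^{-t^2/2}\,dt\ \le\ \lambda(0)\beta^2 .
\end{align*}
Here $d+1=n$, so \eqref{wallis} and \eqref{betabound} yield
\[
D_n^2<\frac\pi{4(2n+1)}\Big(1+\frac3{16n}\Big)^2\le\frac\pi{4(2n+1)}\Big(1+\frac1{2n}\Big)=\frac\pi{8n}.
\]

Let $n$ be even, so that $s(0)=0$. On $(-\xi,0)$ the inequality $s'=q>1$ gives $|s|\ge|x|$. Then $q\ge N$ by \eqref{sq}, so $|s|\ge N|x|$. Using \eqref{sq} again, $q\ge N+ns^2/N\ge2\sqrt n\,|s|$. Thus $-1/(2\sqrt n)\le\sigma<0$, and \eqref{logder} gives
\[
\lambda'(x)\ge\lambda(0)e^{-x^2/2}\Big(|x|-\frac1{2\sqrt n}\Big)^+ .
\]
Integrating \eqref{Wprime} with $\bar\kappa\ge1/4$, we get
\[
\frac{D_n}{\lambda(0)}-\frac12
\le\int_0^\infty\Big[\beta-\frac14\Big(t-\frac1{2\sqrt n}\Big)^+\Big]^+dt
=\frac\beta{2\sqrt n}+2\beta^2\le\frac3{8N}.
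\]
The last step uses \eqref{betabound} with $d+1=N$, and $n\ge2N/3$. By \eqref{wallis},
\[
D_n^2<\frac\pi{4(2n+3)}\Big(1+\frac3{4N}\Big)^2\le\frac\pi{4(2n+3)}\Big(1+\frac3{2n}\Big)=\frac\pi{8n}.
\]

For $n=1$ and $-1<x<0$ we have directly
\[
W(x)=\frac1{1+x^2}-\Phi(x)\le\frac12-\frac{x^2}2+0.4\,|x|\le0.58<\sqrt{\pi/8}.
\]
This completes the proof of \eqref{twosided}.

For \eqref{asym} we need the asymptotics of $\beta$. Put $f(t)=h(t/\sqrt d)$ and $S(t)=(\sinh t)/t$. By \eqref{hdef}, the ratio of the coefficients of $t^{2k}$ in $f$ and $S$ is $\prod_{r=0}^{k-1}(1-2r/d)^+$, which lies between $1-k(k-1)/d$ and $1$. Hence
\[
\Big(1-\frac{t^2}{4d}\Big)S\le f\le S,\qquad\text{and so}\qquad
0\le\frac1{f^2}-\frac1{S^2}\le\frac{t^2}{2d}\cdot\frac1{f^2}.
\]
Since $f\ge1+t^2/6$, the integrals $\int_0^\infty t^2f^{-2}\,dt$ are bounded in $d$. Using also $1-y/2\le(1-e^{-y})/y\le1$ and $\int_0^\infty S^{-2}\,dt=\pi^2/6$, we find
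\[
\beta=\frac1{2\pi\sqrt d}\int_0^\infty\frac{1-e^{-t^2/(2d)}}{t^2/(2d)}\,\frac{dt}{f(t)^2}
=\frac\pi{12\sqrt n}\,\{1+O(1/n)\}.
\]

Write $x=-w/(2\sqrt n)$. By Lemma \ref{central} and \eqref{logder}, uniformly on $(-\xi,0)$ the variable $w$ is bounded and $\lambda(x)=\lambda(0)\{1+O(1/n)\}$. So \eqref{Wprime} becomes
\[
W'(x)=\frac{\lambda(0)}{4\sqrt n}\Big\{w-(-1)^n\sin w-\frac\pi3+O(1/n)\Big\}.
\]
The function $w-(-1)^n\sin w$ is strictly increasing and has positive derivative at $w^*\in(0,\pi)$. Hence the root $x^*$ corresponds to $w=w^*+O(1/n)$. Integrating from $x^*$ to $0$ gives
\[
D_n-\frac{\lambda(0)}2=\frac{\lambda(0)}{8n}
\Big\{\int_0^{w^*}\Big(\frac\pi3-w+(-1)^n\sin w\Big)dw+O(1/n)\Big\},
\]
and the integral equals $4c$.
\end{proof}

\bigskip

\end{document}
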